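\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fam}{\mathfrak{A}}
\newcommand{\cut}{c^{\mathrm{UT}}}
\newcommand{\ceg}{c^{\mathrm{EG}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TIP}{\texttt{TIP}}
\DeclareMathOperator{\scl}{sc}
\DeclareMathOperator{\lev}{lev}

\title{Approximation Schemes for Fair Transit Investment\\ in Doubling Networks with Bounded Speed-Up}
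\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transit investment problem, a planner upgrades a limited number of edges, each upgrade multiplies the travel time of its edge by $\alpha$, and every agent takes a fastest route between her two terminals. Upgrading nothing is an $\alpha^{-1}$-approximation. We give approximation schemes for any number of agents, provided that $\alpha>0$ is fixed and the network has bounded doubling dimension.

Our main theorem allows arbitrary edge prices and a separate monotone loss function for each agent. It matches the optimum after relaxing the budget and each travel time by a factor of $1+\eps$. In particular, individual deadlines that can be met within the budget can all be met up to these two factors. The algorithm is deterministic, and the exponent of its running time does not depend on $\alpha$, $\eps$, or the dimension. Under the same assumptions, we obtain schemes that respect the budget exactly for the utilitarian cost and for railway network design with a sum-of-powers objective. We also obtain a bicriteria scheme for cheapest spanners of fixed stretch in doubling metrics, with arbitrary prices. Unless $\mathrm{P}=\mathrm{NP}$, the main theorem fails if either relaxation is removed, if $\alpha=0$, or if bounded dimension is replaced by planarity.
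\end{abstract}

\section{Introduction}

A transit authority can rarely afford to improve more than a small part of its network, and its choice determines whose journeys become faster. It may want to save as much time as possible in total, or to leave nobody with an unacceptably long journey. Often it wants both: the best total among the plans that give every traveler a promised level of service.

\citet{BEK26} formalize this choice as the \emph{transit investment problem}. Agents travel along shortest paths between their own pairs of terminals. The planner selects $\beta$ edges, whose weights are multiplied by a discount factor $\alpha$, so as to minimize the sum of the travel times (the utilitarian cost) or their maximum (the egalitarian cost). Their exact algorithms are efficient when there are few agents. For many agents they prove hardness results and show that two greedy methods do no better than the ratio $\alpha^{-1}$, which is also achieved by investing nothing. They ask whether this ratio can be improved, and whether networks likely to arise in practice, such as planar ones, escape their negative results.

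We show that planarity does not yield an approximation scheme, but low dimension does. A network has bounded doubling dimension if each ball in its shortest-path metric can be covered by a bounded number of balls of half the radius. This holds, for example, whenever travel times are proportional to distances on a map up to a constant factor. Such a network may have crossings, long edges, and large degrees.

Our main result applies to these networks for every fixed $\alpha>0$. Edges may have arbitrary prices, and each agent may have her own nondecreasing loss function. We compute a plan that exceeds the budget by a factor of at most $1+\eps$ and whose total loss is at most the optimum once each travel time is divided by $1+\eps$. The running time is a constant, depending on $\alpha$, $\eps$, and the dimension, times a fixed polynomial in the input size $N$. A loss function can encode a deadline, so the guarantee can be imposed on every agent at once. For the utilitarian cost in the original model, we obtain a $(1+\eps)$-approximation in the same time without exceeding the budget.

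The difficulty is that trips of very different lengths share edges. An upgrade may serve a trip across the street and a trip across the country, and its price says nothing about which trips it serves. The usual geometric method partitions the space recursively and routes traffic through a few \emph{portals} of each cell. It incurs an error at each of about $\log N$ distance scales, so it needs polylogarithmically many portals per cell. Recording the travel times between these portals leads to quasi-polynomial time.

Our key observation is that long routes concentrate in \emph{corridors}. After similar trips are merged, a ball is visited by only $O(\log N)$ routes that are long compared with its radius. When we zoom in on a point of such a route, the number of visiting routes can halve only $O(\log\log N)$ times. At almost every scale, the point is therefore very close to half of the nearby long routes, and the points with this property form an essentially one-dimensional set. A cell boundary meets this set in few places. We use high precision at those places and low precision elsewhere. This leaves $(\log\log N)^{O(1)}$ portals per cell, which is few enough to try all their positions and all rounded travel times between them.

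We complement the algorithm with hardness results showing that its two relaxations and its assumption on $\alpha$ are needed. We also apply it to railway network design and to spanners.

\section{Related Work}

The closest work is that of \citet{BEK26}. Besides the results above, they prove W[1]-hardness in the number of agents and fixed-parameter tractability when all agents share a terminal. They list edge-dependent prices among their directions for future work. \citet{He24} study a railway model in which prices are proportional to lengths. They prove NP-hardness and evaluate local search and an exact solver. Other models of edge upgrading are considered by \citet{CLZ06}, \citet{Duque13}, and \citet{LM15}.

With deadlines, our problem is a form of length-constrained network design. \citet{BDZ18} treat a bounded number of terminal pairs. \citet{CJ26} and \citet{HHJK26} study polylogarithmic bicriteria approximations in planar graphs. In those problems an edge cannot be used unless it is bought, whereas we rely on its being usable at a bounded slowdown.

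For Euclidean spanners, \citet{LSTTZ24} come within a constant factor of the size and weight of the best $(1+\eps)$-spanners in $\mathbb R^D$, using stretch $1+\eps\cdot 2^{O(\log^*(D/\eps))}$. They point out that Arora's technique is not suited to controlling cost and stretch together. Our Corollary~\ref{cor:spanner} makes both losses arbitrarily small, for arbitrary prices and in every doubling metric, although our running time depends much more heavily on the accuracy. Efficient approximation schemes for minimum-size spanners of unit disk graphs appear in \citet{UDG26}.

We build on several established techniques. Dynamic programming over portals is due to \citet{Arora98} and was carried to doubling metrics by \citet{Talwar04}. Our partitions use random ball carving as in \citet{CKR05} and \citet{FRT04}. The latter paper also uses a telescoping sum of logarithmic growth rates, applied to points rather than routes. We borrow from \citet{BGK16} the idea of choosing radii that suit an unknown optimum and letting the algorithm guess them. Our preprocessing uses net trees \citep{HM06} and shifting in the style of \citet{Baker94}. The schemes for the traveling salesman problem among these works charge their errors to the total length of a solution. This is not possible when prices are unrelated to lengths and each route needs its own guarantee, and our corridor argument takes its place.

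\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Logarithms are binary unless a base is shown. All numerical inputs and parameters are rational.

An instance of the transit investment problem (\TIP) consists of a connected undirected graph with nonnegative edge weights $w$, a multi-set $\ac$ of agents $a=(s_a,t_a)$, a discount factor $\alpha$, and an integer budget $\beta$. For an edge set $S$, let $\delta_S(a)$ be the distance from $s_a$ to $t_a$ after the weights in $S$ are multiplied by $\alpha$. The task is to minimize $\cut(S)=\sum_a\delta_S(a)$ or $\ceg(S)=\max_a\delta_S(a)$ subject to $|S|\le\beta$.

For a metric $d$, let $B(x,r)$ be the closed ball of radius $r$ around $x$. The metric is \emph{$\lambda$-doubling} if every ball is covered by $\lambda$ balls of half its radius. Its doubling dimension is then at most $\log\lambda$. A network is $\lambda$-doubling if the shortest-path metric on its vertices, before any investment, is $\lambda$-doubling. We use the following packing bound freely: for $R\ge r$, a ball of radius $R$ contains at most $(4R/r)^{\log\lambda}$ points at pairwise distance greater than $r$.

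We work in a more general model. A \emph{link instance} with parameters $\alpha\in(0,1)$ and $\lambda$ consists of the following.
\begin{itemize}
\item A finite $\lambda$-doubling metric $(V,d)$ and a budget $\beta\ge0$.
\item A set $E$ of \emph{links}. A link $e$ joins two distinct points $x,y$. It has \emph{length} $d(e)=d(x,y)$, a \emph{price} $p(e)\ge0$, and a \emph{time} $\tau(e)\in[\alpha d(e),d(e)]$. Parallel links are allowed.
\item A set $\ac$ of agents. An agent $a=(s_a,t_a)$ has \emph{length} $d(a)=d(s_a,t_a)$ and a nondecreasing \emph{loss function} $f_a\colon\mathbb Q_{\ge0}\to\mathbb Q\cup\{\infty\}$. Losses can be evaluated within a fixed polynomial time bound.
\end{itemize}
A solution $S\subseteq E$ is \emph{feasible} if $p(S)\le\beta$. A \emph{route} under $S$ is a sequence of \emph{hops}. Each hop is either a link of $S$ or a \emph{walk} between two points $x,y$, whose length and time are both $d(x,y)$. The length and time of a route $P$ are the sums over its hops, denoted by $|P|$ and $\tau(P)$. Let $\delta_S(x,y)$ be the least time of a route from $x$ to $y$, and let $\delta_S(a)=\delta_S(s_a,t_a)$. For $A\subseteq\ac$ and $\gamma\ge1$, put
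\[
\Phi^A_\gamma(S)=\sum_{a\in A}f_a\bigl(\delta_S(a)/\gamma\bigr),\qquad \Phi_\gamma(S)=\Phi_\gamma^{\ac}(S).
\]

\begin{example}
A \TIP{} instance with $\alpha>0$ becomes a link instance as follows. Let $d$ be its shortest-path metric, with vertices at distance zero identified. Each edge $e=\{x,y\}$ with $\alpha w(e)<d(x,y)$ becomes a link of price $1$ and time $\alpha w(e)$. Upgrading any other edge has no effect, so $\delta_S$ is preserved. The losses $f_a(x)=x$ give the utilitarian cost. Changing $f_a(x)$ to $\infty$ for $x>T_a$ imposes the \emph{deadline} $T_a$ on agent $a$.\hfill$\lhd$
\end{example}

Every hop takes at least $\alpha$ times its length, and any part of a route can be replaced by a walk. This gives the following.

\begin{observation}\label{obs:geo}
We have $\alpha d\le\delta_S\le d$. The part of a fastest route between two of its vertices $x,y$ has length at most $d(x,y)/\alpha$.
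\end{observation}

Finally, we fix nested \emph{nets} $V_i$ for $i\in\mathbb Z$. If $2^i$ is below the least positive distance, then $V_i=V$. Otherwise, $V_i$ is a maximal subset of $V_{i-1}$ with pairwise distances greater than $2^i$. Mapping each point of $V_{i-1}$ to a nearest point of $V_i$ and composing these maps gives $\pi_i\colon V\to V_i$ with
\[
d(\pi_{i-1}(x),\pi_i(x))\le2^i,\qquad d(x,\pi_i(x))\le2^{i+1}.
\]
For $j\le i$, the point $\pi_j(x)$ determines $\pi_i(x)$. The \emph{scale} of a link or agent $x$ of positive length is $\scl(x)=\lceil\log d(x)\rceil$.

\section{Results}

We first state the approximation schemes and reduce them to a statement about sparse instances. We then show how to decompose an arbitrary solution, and give a dynamic program that does as well as any such decomposition. The section ends with the hardness results. Proofs that are omitted here are in the appendix.

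\subsection{Approximation Schemes}

We call a running time \emph{efficient} if it is $C\cdot N^{O(1)}$, where $N$ is the input size, $C$ depends only on the fixed parameters, and the exponent is an absolute constant. All our algorithms are deterministic.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, $\lambda$, and $\eps>0$. Given a link instance with parameters $\alpha$ and $\lambda$, we can compute in efficient time a set $F\subseteq E$ such that
\[
p(F)\le(1+\eps)\beta\qquad\text{and}\qquad\Phi_{1+\eps}(F)\le\Phi_1(S)\quad\text{for every feasible }S.
\]
\end{theorem}

The theorem lets us treat fairness and efficiency together.

\begin{corollary}\label{cor:fair}
Under the assumptions of Theorem~\ref{thm:main}, each of the following can be achieved in efficient time by a set $F$ with $p(F)\le(1+\eps)\beta$.
\begin{enumerate}
\item Given deadlines $(T_a)_{a\in\ac}$ that some feasible solution meets, $\delta_F(a)\le(1+\eps)T_a$ for all $a$, and $\cut(F)\le(1+\eps)\cut(S)$ for every feasible $S$ that meets the deadlines.
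\item $\ceg(F)\le(1+\eps)\ceg(S)$ for every feasible $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $f_a(x)=x$ for $x\le T_a$ and $f_a(x)=\infty$ otherwise. For (b), the optimum lies between $\alpha\ceg(\emptyset)$ and $\ceg(\emptyset)$. Try common deadlines covering this range in steps of a factor $1+\eps$, keep the best output, and rescale $\eps$.
\end{proof}

For additive objectives, and for fairness in expectation, the budget need not be relaxed.

\begin{theorem}\label{thm:exact}
Fix $\alpha\in(0,1)$, $\lambda$, $\eps>0$, and an integer $q\ge1$. For link instances with parameters $\alpha$ and $\lambda$, the following can be computed in polynomial time, and in efficient time if all prices are $1$.
\begin{enumerate}
\item Given weights $\omega_a\ge0$, a feasible solution that minimizes $\sum_a\omega_a\delta_S(a)^q$ up to a factor $1+\eps$.
\item Given deadlines $T_a$ that some feasible solution meets, a lottery over feasible solutions under which each agent $a$ has expected travel time at most $(1+\eps)T_a$.
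\end{enumerate}
In particular, for fixed $\alpha>0$, utilitarian \TIP{} has an efficient polynomial-time approximation scheme on $\lambda$-doubling networks.
\end{theorem}

\subsection{Sparse Instances}

A link instance is \emph{$(K,L)$-sparse} if it has the following two properties.
\begin{enumerate}[label=(S\arabic*)]
\item The diameter is at most $2^L$, all links and agents have length greater than $1$, and the prices are positive integers with sum at most $2^L$.
\item For all $x\in V$ and $s\in\mathbb Z$, at most $K$ links and at most $K$ agents of scale $s$ have an endpoint in $B(x,2^s)$.
\end{enumerate}

\begin{proposition}\label{prop:core}
For all $\alpha\in(0,1)$, $\lambda$, $K$, and $\eps>0$, there are constants $L_0$ and $C$ with the following property. Given a $(K,L)$-sparse instance with $L\ge L_0$, we can compute in time $2^{(\log L)^C}N^{O(1)}$ a list $\Lc$ of solutions such that, for every $S\subseteq E$, some $F\in\Lc$ satisfies
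\[
p(F)\le(1+\eps)p(S)\qquad\text{and}\qquad\Phi_{1+\eps}(F)\le\Phi_1(S).
\]
The exponent of $N$ is an absolute constant.
\end{proposition}

Appendix~\ref{app:sparse} derives Theorem~\ref{thm:main} by applying this proposition with $K=O(1)$ and $L=O(\log N)$.

We prove the proposition in the next three subsections. There, constants in $O(\cdot)$ may depend on $\alpha$, $\lambda$, and $K$, but not on $L$ or $S$. We put
\[
J=\lceil2\log L\rceil,\qquad h=\lceil3\log J\rceil,\qquad\eta=2^{-h},\qquad u_i=2^{i-J},
\]
and take $L_0$ large enough that $8\le h\le J$. At \emph{level} $i\in[L]$, cells will have radius about $2^i$. The low precision is $\eta2^i$ and the high precision is $u_i$. The parameters satisfy
\[
1/\eta=O(J^3),\qquad\eta J^2\le1/J,\qquad L2^{-J}\le1/L.
\]

\subsection{Corridors}

Fix a solution $S$. For each agent $a$, fix a fastest route $P_a$ under $S$ without repeated vertices, so that $d(a)\le|P_a|\le d(a)/\alpha$. The objects built from these routes are used only in the analysis.

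Let $n_s(y,r)$ be the number of agents of scale at least $s$ whose route has a vertex in $B(y,r)$. If such an agent has scale $s'$, her terminals lie within $r+2^{s'}/\alpha$ of $y$. There are $L$ scales, so (S2) gives
\begin{equation}\label{eq:count}
n_s(y,r)=O(L)\qquad\text{for }r\le2^{s+4}.
\end{equation}
The \emph{corridor} at level $i$ is
\[
H_i=\bigl\{y\in V:\ n_s(y,u_i)\ge\tfrac12n_s(y,2^{i+4})>0\text{ for some }s\ge i\bigr\}.
\]
The next lemma says that routes almost always lie in the corridor, and that the corridor is about as small as $O(J)$ curves.

\begin{lemma}\label{lem:corridor}
\leavevmode
\begin{enumerate}
\item Each vertex of $P_a$ lies in $H_i$ for all but $O(J^2)$ levels $i\le\scl(a)$.
\item For $c\in V$ and $i-J\le j\le i$, the set $\pi_j\bigl(H_i\cap B(c,2^{i+2})\bigr)$ has $O(J2^{i-j})$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ be the vertex, $s=\scl(a)$, and $\psi(j)=\log n_s(y,2^j)$. The function $\psi$ is nondecreasing, and it is nonnegative because $a$ is always counted. By \eqref{eq:count}, $\psi(s+4)=O(J)$. If $i\le s$ and $y\notin H_i$, then $\psi(i+4)-\psi(i-J)>1$. On the other hand,
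\[
\sum_{i=1}^{s}\bigl(\psi(i+4)-\psi(i-J)\bigr)\le(J+4)\,\psi(s+4)=O(J^2),
\]
because each increment $\psi(j+1)-\psi(j)$ is counted at most $J+4$ times.

(b) List the agents counted by $n_i(c,2^{i+3})$ as $a_1,a_2,\dots$ in order of nonincreasing scale, and give $a_k$ the weight $1/k$. By \eqref{eq:count}, the total weight is $O(\log L)=O(J)$.

Let $y\in H_i\cap B(c,2^{i+2})$, with witness $s\ge i$. The listed agents of scale at least $s$ form a prefix $a_1,\dots,a_k$. We have
\[
B(y,u_i)\subseteq B(c,2^{i+3})\subseteq B(y,2^{i+4}).
\]
Hence the agents counted by $n_s(y,u_i)$ belong to this prefix, $k\ge1$, and there are at least $k/2$ of them. Their total weight is at least $1/2$. Each of their routes has a vertex in $B(c,2^{i+3})$ within $3\cdot2^j$ of $\pi_j(y)$.

By Observation~\ref{obs:geo}, the vertices of one route in $B(c,2^{i+3})$ lie on a subroute of length $O(2^i)$. They are thus covered by $O(2^{i-j})$ balls of radius $2^j$, and they come within $3\cdot2^j$ of only $O(2^{i-j})$ points of $V_j$. Double counting the weights proves the bound.
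\end{proof}

We next choose cells whose boundaries meet the corridor in few places. The possible radii at level $i$ are $2^{i+1}+ku_i$ for integers $0\le k<2^J$. For $r\ge u_i$, a uniformly random such radius lies within $r$ of a given number with probability at most $3r/2^i$. For $c\in V_i$ and a possible radius $\rho$, let
\[
Z_i(c,\rho)=\bigcup_{j=i-J}^{i}\bigl\{\pi_j(y):\ y\in H_i,\ |d(c,y)-\rho|\le2^j\bigr\}.
\]
All points $y$ in this definition lie in $B(c,2^{i+2})$. A point $z$ belongs to the $j$-th set only if $|d(c,z)-\rho|\le3\cdot2^j$. By Lemma~\ref{lem:corridor}(b), the average of $|Z_i(c,\rho)|$ over $\rho$ is therefore at most
\[
\sum_{j=i-J}^iO(J2^{i-j})\cdot9\cdot2^{j-i}=O(J^2).
\]
Call $\rho$ \emph{good} for $(i,c)$ if $|Z_i(c,\rho)|$ is at most twice its average. At least half of the radii are good. For all $i\in[L]$ and $c\in V_i$, independently, choose $\rho_{i,c}$ uniformly among the good radii.

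Fix an order on $V$ that does not depend on $S$. Define
\[
\sigma_i(x)=\text{the first }c\in V_i\text{ with }d(c,\pi_{i-J}(x))\le\rho_{i,c}.
\]
The point $\pi_i(x)$ satisfies this inequality, so $\sigma_i(x)$ exists. Every $c$ that satisfies it has $d(c,x)\le2^{i+2}$. The \emph{anchors} and the \emph{gauge} at level $i$ are
\[
Z_i=V_{i-h}\cup\bigcup_{c\in V_i}Z_i(c,\rho_{i,c})\subseteq V_{i-J},\qquad g_i(x)=\frac{d(x,Z_i)+u_i}{32}.
\]
Since $Z_i(c,\rho)\subseteq B(c,2^{i+3})$, the packing bound shows that
\begin{equation}\label{eq:anchors}
\text{every ball of radius }O(2^i)\text{ contains }J^{O(1)}\text{ points of }Z_i.
\end{equation}
Every point is within $2\eta2^i$ of an anchor. The gauge is $\frac1{32}$-Lipschitz and satisfies
\begin{equation}\label{eq:gauge}
u_i/32\le g_i(x)\le\eta2^i.
\end{equation}
Note that $\sigma_i$, $Z_i$, and $g_i$ depend only on the random choices at level $i$. We say that a ball is \emph{split} at level $i$ if $\sigma_i$ is not constant on it.

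\begin{lemma}\label{lem:split}
\leavevmode
\begin{enumerate}
\item A fixed ball $B(y,r)$ is split at level $i$ with probability $O(r/2^i+2^{-J})$.
\item If $y\in H_i$ and $B(y,4g_i(y))$ is split at level $i$, then $g_i(y)\le u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $x\in B(y,r)$ and $\sigma_i(x)\ne\sigma_i(y)$. Let $c$ be the earlier of these two centers. Then $B(c,\rho_{i,c})$ contains exactly one of $\pi_{i-J}(x)$ and $\pi_{i-J}(y)$, so
\begin{equation}\label{eq:boundary}
|d(c,y)-\rho_{i,c}|\le r+2u_i.
\end{equation}

(a) We may assume that $r\le2^i$. Then only $O(1)$ points $c\in V_i$ can satisfy \eqref{eq:boundary}. Each does so with probability at most $6(r+2u_i)/2^i$, because at least half of its radii are good.

(b) Let $g=g_i(y)$, and choose $j$ with $4g+2u_i\le2^j<8g+4u_i$. By \eqref{eq:gauge}, $i-J\le j\le i$. Applying \eqref{eq:boundary} with $r=4g$ shows that $\pi_j(y)\in Z_i$. Hence $32g\le2^{j+1}+u_i<16g+9u_i$, and so $g\le u_i$.
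\end{proof}

\subsection{Decomposition of a Solution}

We now distribute agents and hops over a tree of overlapping cells. From here on, a hop means an occurrence on a particular route $P_a$. Each hop $e$ has a \emph{base} $b(e)$, which is one of its endpoints. We choose the same base for all occurrences of a link.

\paragraph{Levels.}
A hop $e$ is \emph{long} at level $i$ if $d(e)>g_i(b(e))/4$. An agent $a$ is \emph{long} at level $i$ if $d(a)>\alpha g_i(s_a)/8$. The level $\lev(\cdot)$ of a hop or agent is the largest $i\in[L]$ at which it is long, or $0$ if there is none. By (S1) and \eqref{eq:gauge}, links and agents are long at level $1$, so only walks can have level $0$. Also by \eqref{eq:gauge},
\begin{equation}\label{eq:level}
\lev(a)\le\scl(a)+J+O(1).
\end{equation}

\paragraph{Labels.}
A center $c$ is \emph{admissible} for $y$ at level $i$ if $c\in\sigma_i(B(y,g_i(y)))$. For each route $P_a$ and each level $i$, we label the vertices in order. The first vertex gets $\sigma_i(s_a)$. Each later vertex $y$ keeps the label of its predecessor if that label is admissible for $y$. Otherwise, $y$ gets $\sigma_i(y)$ and is called a \emph{switch}. All labels are thus admissible. A hop inherits the labels of its base on its route.

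Suppose that $a$ is not long at level $i$. Then $|P_a|\le g_i(s_a)/8$, so each vertex $y$ of $P_a$ has $g_i(y)\ge g_i(s_a)/2$. It follows that $P_a$ has no switch and no long hop at level $i$.

\paragraph{Nodes.}
The \emph{address} of a hop of level $i$ is the sequence $(c_L,\dots,c_{i+1})$ of its labels above level $i$. The address of an agent $a$ of level $i$ is $(\sigma_L(s_a),\dots,\sigma_{i+1}(s_a))$. By the previous paragraph, it is a prefix of the address of every hop of $P_a$.

The prefixes of all hop addresses are the \emph{nodes} of a rooted tree. A node $X=(c_L,\dots,c_{i+1})$ has level $i$ and \emph{center} $c_{i+1}$. The root is the empty sequence. It has level $L$, and its center is the only point of $V_{L+1}$. Distinct children of a node have distinct centers. A hop, agent, or node is \emph{below} $X$ if its address has $X$ as a prefix, where equality is allowed. Let $A_X$ be the set of agents below $X$, and let $E_X$ be the set of links that have an occurrence with address exactly $X$.

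A link may belong to several sets $E_X$. We can afford to pay for all these copies.

\begin{lemma}\label{lem:price}
For some choice of good radii, $\sum_Xp(E_X)\le(1+O(1/J))\,p(S)$.
\end{lemma}

\begin{proof}
Consider a link that occurs on some route, and let $y$ be its base. Let $\nu_i$ be the number of distinct labels that $y$ receives at level $i$ on the routes through it. All occurrences of the link have the same level, so it lies in at most $\prod_i\nu_i$ sets $E_X$. The variables $\nu_i$ are independent. Moreover, $1\le\nu_i=O(1)$, since admissible centers lie in $V_i\cap B(y,2^{i+3})$.

Let $s$ be the largest scale of an agent whose route visits $y$. Lemma~\ref{lem:split} gives three bounds on $\Pr[\nu_i>1]$.
\begin{itemize}
\item If $\nu_i>1$, then $B(y,g_i(y))$ is split, and hence so is $B(y,\eta2^i)$. The probability is $O(\eta)$.
\item If $\nu_i>1$ and $y\in H_i$, then $g_i(y)\le u_i$, so $B(y,u_i)$ is split. For $y\in H_i$, the probability is thus $O(2^{-J})$.
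\item Every label of $y$ is the value of $\sigma_i$ at a vertex of a route through $y$. So if $\nu_i>1$, then $B(y,2^s/\alpha)$ is split. For $i>s+J$, the probability is $O(2^{-J})$.
\end{itemize}
By Lemma~\ref{lem:corridor}(a), one of the last two bounds applies at all but $O(J^2)$ levels. Therefore
\[
\mathbb E\Bigl[\prod_i\nu_i\Bigr]=\prod_i\mathbb E[\nu_i]\le\exp\bigl(O(\eta J^2+L2^{-J})\bigr)=1+O(1/J).
\]
The lemma follows by linearity of expectation.
\end{proof}

We fix such radii from now on. A vertex $v$ of $P_a$ is \emph{marked} on $P_a$ at level $k\in[L]$ if
\begin{enumerate}[label=(M\arabic*)]
\item $v$ is a terminal of $a$ and $k=\lev(a)$, or
\item $v$ is an endpoint of a hop of $P_a$ of level $k$, or
\item the two hops of $P_a$ at $v$ both have level less than $k$ and have different labels at level $k$.
\end{enumerate}
Marked vertices are the places where the route will make a detour to a portal. The next bound holds for every agent, with no averaging. It has $J^2$ where a level-by-level estimate would have $L$.

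\begin{lemma}\label{lem:marks}
For each agent $a$, the sum of $g_k(v)$ over all pairs $(v,k)$ such that $v$ is marked on $P_a$ at level $k$ is $O(J^2)\,d(a)$.
\end{lemma}

\begin{proof}
By the definition of being long and the Lipschitz property, the marks (M1) contribute $O(d(a))$. For the same reasons, each hop $e$ contributes $O(d(e))$ through (M2), which is $O(d(a))$ in total.

A mark (M3) at $v$ implies a switch $y$ at level $k$, where $y$ is $v$ or its successor, and the hop entering $y$ is not long at level $k$. We consider only switches entered by such a hop. Let $y^-$ be the predecessor of $y$, and let $g=g_k(y)$. Then $d(y^-,y)\le\frac14(g+d(y^-,y)/32)$, so
\begin{equation}\label{eq:pred}
d(y^-,y)\le g/3,\qquad g_k(y^-)\le g+g/96.
\end{equation}
Each switch accounts for at most two marks. It thus suffices to bound the sum of $g_k(y)$ over these switches and all levels.

The label abandoned at $y$ is $\sigma_k(y')$, where $y'$ is the preceding switch or $s_a$. It is not admissible for $y$, so
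\begin{equation}\label{eq:gap}
d(y',y)>g_k(y).
\end{equation}
Hence each level contributes at most $|P_a|$. There are no switches above $\lev(a)$. By \eqref{eq:level}, the levels $k>\scl(a)$ contribute $O(J)\,d(a)$ in total. For $k\le\scl(a)$ we distinguish two cases.

\emph{Switches with $g>2u_k$.} The abandoned label is admissible for $y^-$ and differs from $\sigma_k(y)$. By \eqref{eq:pred}, $B(y,3g/2)$ is split. Any point $z$ within $g/2$ of $y$ has $g_k(z)\ge g/2>u_k$, and $B(z,4g_k(z))$ contains $B(y,3g/2)$. By Lemma~\ref{lem:split}(b), $z\notin H_k$.

View $P_a$ as an interval in which each hop occupies its length, and charge the switch to the last $g/2$ units before $y$. By \eqref{eq:gap}, these stretches exist and are disjoint at a fixed level. Every hop that overlaps the stretch ends within $g/2$ of $y$, and hence outside $H_k$. By Lemma~\ref{lem:corridor}(a), each hop is charged at only $O(J^2)$ levels. These switches therefore contribute $O(J^2)|P_a|$.

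\emph{Switches with $g\le2u_k$.} Such a switch lies within $64u_k$ of an anchor. By Observation~\ref{obs:geo}, the switches this close to one anchor lie on a subroute of length $O(u_k)$. By \eqref{eq:gauge} and \eqref{eq:gap}, there are $O(1)$ of them. The vertices of $P_a$ are covered by $1+|P_a|/2^k=O(d(a)/2^k)$ balls of radius $2^k$. By \eqref{eq:anchors}, only $J^{O(1)}d(a)/2^k$ anchors are involved. So level $k$ contributes $J^{O(1)}2^{-J}d(a)$, and all levels together contribute $J^{O(1)}d(a)/L=O(d(a))$.
\end{proof}

\paragraph{Portals.}
Let $v$ be marked on $P_a$, and let $k(v)$ be the highest level at which it is marked on this route. Suppressing the dependence on $a$, define
\[
j(v)=\bigl\lfloor\log\bigl(\eta g_{k(v)}(v)\bigr)\bigr\rfloor,\quad
v^{(i)}=\pi_{\min\{i,j(v)\}}(v),\quad
r_i(v)=2^{\min\{i,j(v)\}+1},\quad
r(v)=2^{j(v)+1}.
\]
The point $v^{(i)}$ is the \emph{portal} of $v$ at level $i$. The properties of the nets give
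\begin{equation}\label{eq:portal}
d(v,v^{(i)})\le r_i(v)\le r(v),\qquad d(v^{(i-1)},v^{(i)})\le r_i(v)-r_{i-1}(v),
\end{equation}
and Lemma~\ref{lem:marks} gives
\begin{equation}\label{eq:detour}
\sum_{v\text{ marked on }P_a}r(v)=O(\eta J^2)\,d(a)=O(1/J)\,\delta_S(a).
\end{equation}

A \emph{piece} of a node $X$ of level $i$ is a maximal run of consecutive hops below $X$ on a route $P_a$ with $\lev(a)>i$. Each endpoint $v$ of a piece is marked at a level above $i$. Indeed, either $v$ is a terminal, or the adjacent hop outside the piece has level above $i$, or that hop has level at most $i$ and its address differs from $X$ at a level above $i$. Let $\Pi_X$ be the set of the portals $v^{(i)}$ of all endpoints of pieces of $X$.

The next lemma shows that the data of a node can be guessed. For $i\in[L]$ and $c\in V_{i+1}$, let $B_{i,c}=B(c,2^{i+5})$. Let $V_{i,c}=V_{i-3J}\cap B_{i,c}$, and let $E_{i,c}$ be the set of links of length greater than $2^{i-2J}$ with both endpoints in $B_{i,c}$. By the packing bound and (S2), both sets have size $2^{O(J)}$.

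\begin{lemma}\label{lem:guess}
There are a number $M=J^{O(1)}$ and families $\Fam_{i,c}$, each consisting of $2^{J^{O(1)}}$ sets of agents, that do not depend on $S$ and have the following properties. Each family can be computed in time $2^{J^{O(1)}}$ times a fixed polynomial in $N$. For every node $X$ with level $i\ge1$ and center $c$,
\begin{enumerate}
\item the centers of the children of $X$ lie in $V_i\cap B_{i,c}$;
\item $E_X\subseteq E_{i,c}$ and $|E_X|\le M$;
\item $\Pi_X\subseteq V_{i,c}$ and $|\Pi_X|\le M$;
\item $A_X\in\Fam_{i,c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every hop below $X$ has both endpoints in $B(c,2^{i+4})$. For $i=L$, this follows from (S1). For $i<L$, the center $c$ is admissible for its base at level $i+1$, so the base lies within $2^{i+3}+2^i$ of $c$. The hop is not long at level $i+1$, so its length is at most $2^i$.

(a) The center of a child is admissible at level $i$ for the base of a hop below $X$. It therefore lies within $2^{i+2}+2^i$ of that base.

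(b) A link $e\in E_X$ is long at level $i$. Hence $d(e)>u_i/128\ge2^{i-2J}$, and $e\in E_{i,c}$. The anchor nearest to $b(e)$ lies within $32g_i(b(e))<128\,d(e)$ of $b(e)$, and within $O(2^i)$ of $c$. There are $J^{O(1)}$ such anchors by \eqref{eq:anchors}, and $O(J)$ possible scales for $e$. By (S2), each combination of an anchor and a scale accounts for $O(1)$ links.

(c) Let $v$ be an endpoint of a piece, and put $k=k(v)>i$ and $j=j(v)$. By \eqref{eq:gauge}, $j\ge k-J-5-h\ge k-3J$. Since also $d(v,v^{(i)})\le2^{i+1}$, we have $v^{(i)}\in V_{i,c}$. If $j\ge i$, the portal is one of the $O(1)$ points of $V_i\cap B_{i,c}$.

Otherwise $j<i<k\le j+3J$, which leaves $O(J^2)$ pairs $(j,k)$. The point $z\in Z_k$ nearest to $v$ lies within $O(2^k)$ of $c$, so there are $J^{O(1)}$ choices for it. Moreover, $d(v,z)\le32g_k(v)<64\cdot2^j/\eta$. The portal is therefore a point of $V_j$ within $O(2^j/\eta)$ of $z$, and there are $J^{O(1)}$ such points.

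(d) For $i=L$, take the family $\{\ac\}$. Let $i<L$ and $X=(c_L,\dots,c_{i+1})$. An agent $a$ lies in $A_X$ exactly if, for each $k$ with $i<k\le L$,
\begin{equation}\label{eq:member}
a\text{ is not long at level }k\quad\text{and}\quad\sigma_k(s_a)=c_k.
\end{equation}
The case $k=i+1$ implies that $s_a\in B_{i,c}$ and $d(a)\le\alpha2^i$. We restrict attention to agents with these two properties.

For $k>i+2J$, no such agent is long, because $g_k/8\ge2^{k-J-8}\ge2^i$. Moreover, $\sigma_k(s_a)$ depends only on $\pi_{k-J}(s_a)$, and hence only on $\pi_i(s_a)$. So the conditions \eqref{eq:member} for all these $k$ together say that $\pi_i(s_a)$ lies in a certain subset of $\pi_i(B_{i,c})$. There are $O(1)$ such subsets.

For each of the at most $2J$ remaining levels $k$, condition \eqref{eq:member} is determined by the following data in $B(c,2^{k+5})$: the point $c_k$, the radii of the $O(1)$ points of $V_k$, and the $J^{O(1)}$ anchors of level $k$. Each radius has $2^J$ possible values, and each anchor is one of $2^{O(J)}$ points of $V_{k-J}$. In total there are $2^{J^{O(1)}}$ possible descriptions. Let $\Fam_{i,c}$ consist of the sets they define.
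\end{proof}

\subsection{Dynamic Program}

Let $\theta=1/L^2$. The \emph{signature} of a solution $F$ on a set $\Pi\subseteq V$ consists of the numbers
\[
\lceil\log_{1+\theta}p(F)\rceil\qquad\text{and}\qquad\Bigl\lceil\log_{1+\theta}\frac{\delta_F(x,y)}{d(x,y)}\Bigr\rceil\quad\text{for distinct }x,y\in\Pi,
\]
where the first is $-\infty$ for $F=\emptyset$. Two solutions with the same signature agree in price, and in all travel times within $\Pi$, up to a factor $1+\theta$. Algorithm~\ref{alg:dp} builds solutions from the bottom level upward. It keeps one best solution for each possible agent set, portal set, and signature.

\begin{algorithm}[tb]
\caption{Approximation scheme for sparse instances}\label{alg:dp}
\DontPrintSemicolon
\KwIn{A $(K,L)$-sparse link instance and $\eps>0$}
\KwOut{A list of solutions}
$\Lc(0,c)\gets\{\emptyset\}$ for all $c\in V_1$\;
\For{$i=1,\dots,L$ and each $c\in V_{i+1}$}{
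 \tcp{Combine}
 Let $\mathcal C$ contain all sets $F_0\cup\bigcup_{c'\in V_i\cap B_{i,c}}F_{c'}$ with $F_0\subseteq E_{i,c}$, $|F_0|\le M$, and $F_{c'}\in\Lc(i-1,c')$\;
 \tcp{Prune}
 $\Lc(i,c)\gets\{\emptyset\}$\;
 \For{each $A\in\Fam_{i,c}$ and each $\Pi\subseteq V_{i,c}$ with $|\Pi|\le M$}{
  Group the members of $\mathcal C$ by their signature on $\Pi$\;
  From each group, add to $\Lc(i,c)$ one member $F$ minimizing $\Phi^A_{1+\eps}(F)$\;
 }
}
\Return $\Lc(L,c)$ for the only point $c\in V_{L+1}$\;
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We begin with the running time. By (S1) and Observation~\ref{obs:geo}, each entry of a signature takes $O(L^3)=2^{O(J)}$ values. By Lemma~\ref{lem:guess}, every pruned list therefore has size $2^{J^{O(1)}}$, with a bound that does not grow with $i$. Each set $\mathcal C$ combines $O(1)$ lists with $2^{O(JM)}$ choices of $F_0$, so it also has size $2^{J^{O(1)}}$. Each candidate is evaluated by shortest-path computations and evaluations of losses. There are at most $L|V|$ pairs $(i,c)$, which gives the stated time.

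For correctness, fix $S$ and the decomposition constructed above. For a subroute $Q$ of $P_a$, let
\[
T(Q)=\tau(Q)+2\sum_vr(v),
\]
where $v$ ranges over the interior vertices of $Q$ that are marked on $P_a$. We prove by induction on $i$ that each node $X$ with level $i$ and center $c$ has a solution $F_X\in\Lc(i,c)$ with the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item $p(F_X)\le(1+\theta)^i\sum_{Y\text{ below }X}p(E_Y)$.
\item For every piece $Q$ of $X$, from $v$ to $w$,
\[
\delta_{F_X}(v^{(i)},w^{(i)})\le(1+\theta)^i\bigl(T(Q)+r_i(v)+r_i(w)\bigr).
\]
\item $\Phi^{A_X}_{1+\eps}(F_X)\le\Phi_1^{A_X}(S)$.
\end{enumerate}

For $i=0$, take $F_X=\emptyset$. No agent is below $X$, and all hops below $X$ are walks. So (I2) follows from \eqref{eq:portal} and the triangle inequality.

For $i\ge1$, let $F=E_X\cup\bigcup_YF_Y$, where $Y$ ranges over the children of $X$. The children have distinct centers, and every list contains $\emptyset$. By Lemma~\ref{lem:guess}(a) and (b), $F\in\mathcal C$. By induction, $F$ satisfies (I1) with exponent $i-1$.

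Let $Q$, from $v$ to $w$, be either a piece of $X$ or the whole route of an agent with address $X$. It splits into \emph{parts}, each of which is a single hop of level $i$ or a piece of a child. The endpoints of all parts are marked. Every part $Q'$, from $x$ to $y$, satisfies
\[
\delta_F(x^{(i-1)},y^{(i-1)})\le(1+\theta)^{i-1}\bigl(T(Q')+r_{i-1}(x)+r_{i-1}(y)\bigr).
\]
For a piece of a child, this is the induction hypothesis. A hop of level $i$ is a walk or a link of $E_X$, so for such a hop it follows from \eqref{eq:portal}. A vertex $x$ between two parts contributes $2r_{i-1}(x)\le2r(x)$ to the sum of these bounds. Hence
\begin{equation}\label{eq:sum}
\delta_F(v^{(i-1)},w^{(i-1)})\le(1+\theta)^{i-1}\bigl(T(Q)+r_{i-1}(v)+r_{i-1}(w)\bigr).
\end{equation}

If $Q$ is a piece, add the walks from $v^{(i)}$ to $v^{(i-1)}$ and from $w^{(i-1)}$ to $w^{(i)}$. By \eqref{eq:portal}, $F$ satisfies (I2) with exponent $i-1$.

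If $Q=P_a$ for an agent with address $X$, add the walks between her terminals and their portals. Then \eqref{eq:sum} and \eqref{eq:detour} give
\[
\delta_F(a)\le(1+\theta)^L\Bigl(\delta_S(a)+2\sum_{x\text{ marked on }P_a}r(x)\Bigr)\le(1+O(1/J))\,\delta_S(a).
\]
For large enough $L_0$, this is at most $(1+\eps)\delta_S(a)$. The set $A_X$ is the disjoint union of these agents and the sets $A_Y$ of the children. Since $F\supseteq F_Y$ and losses are nondecreasing, $F$ satisfies (I3).

By Lemma~\ref{lem:guess}(c) and (d), the algorithm considers the pair $(A_X,\Pi_X)$. Let $F_X$ be the member it keeps from the group of $F$. Its loss on $A_X$ is no larger than that of $F$. Its price and its travel times within $\Pi_X$ are larger by a factor of at most $1+\theta$. This completes the induction.

At the root, $A_X=\ac$. So (I3) is the required bound on the loss, while (I1) and Lemma~\ref{lem:price} give $p(F_X)\le(1+O(1/J))p(S)\le(1+\eps)p(S)$ for large enough $L_0$.
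\end{proof}

\subsection{Limits of Approximation}

The following results concern \TIP{} itself, so all prices are $1$. Parts (a) and (c)(ii) show that neither relaxation in Theorem~\ref{thm:main} can be dropped. Parts (b) and (c)(i) show that planarity cannot replace bounded dimension, and part (c)(iii) shows that $\alpha$ must be positive.

\begin{theorem}\label{thm:hard}
Let $\alpha\in(0,1)$ and $1\le\gamma<2/(1+\alpha)$.
\begin{enumerate}
\item There is an absolute constant $\lambda_0$ such that, on $\lambda_0$-doubling networks, it is NP-hard to minimize $\cut$ and to approximate $\ceg$ within $\gamma$.
\item For some $\eps>0$ depending on $\alpha$, it is NP-hard to approximate $\cut$ within $1+\eps$ on planar networks.
\item For some $\eps_0>0$, the following tasks are NP-hard even if the output may contain $(1+\eps_0)\beta$ edges:
\begin{enumerate}[label=(\roman*)]
\item approximating $\ceg$ within $\gamma$ on stars;
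\item meeting exactly a set of deadlines that some feasible solution meets, on $2$-doubling networks;
\item with discount factor $0$ in place of $\alpha$, approximating $\cut$ or $\ceg$ within any factor on $2$-doubling networks.
\end{enumerate}
\end{enumerate}
\end{theorem}

\section{Conclusion}

When the network has bounded dimension and upgrades give a bounded speed-up, near-optimal transit investment is possible in polynomial time for any number of agents. This remains true with arbitrary prices and individual service requirements, up to small relaxations of the budget and the travel times. Table~\ref{tab:summary} lists the results for \TIP.

\begin{table}[tb]
\centering
\caption{Results for \TIP. The discount factor $\alpha\in(0,1)$ is fixed, except in the last row. The hardness results with a relaxed budget hold for some constant $\eps_0>0$.}\label{tab:summary}
\smallskip
\small
\renewcommand{\arraystretch}{1.2}
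\begin{tabular}{|l|l|c|l|l|}
\hline
\textbf{Network}&\textbf{Objective}&\textbf{Budget}&\textbf{Factor}&\textbf{Reference}\\\hline
doubling&utilitarian&$\beta$&$1+\eps$&Theorem~\ref{thm:exact}\\
doubling&egalitarian, deadlines&$(1+\eps)\beta$&$1+\eps$&Corollary~\ref{cor:fair}\\
doubling&deadlines, by a lottery&$\beta$&$1+\eps$ in expectation&Theorem~\ref{thm:exact}\\\hline
doubling&egalitarian&$\beta$&hard below $2/(1+\alpha)$&Theorem~\ref{thm:hard}\\
planar&utilitarian&$\beta$&hard for some $1+\eps$&Theorem~\ref{thm:hard}\\
star&egalitarian&$(1+\eps_0)\beta$&hard below $2/(1+\alpha)$&Theorem~\ref{thm:hard}\\
doubling, $\alpha=0$&either cost&$(1+\eps_0)\beta$&hard for every factor&Theorem~\ref{thm:hard}\\\hline
\end{tabular}
\end{table}

The constants in our running times are far too large for practical use, and we have not tried to optimize them. It would be useful to know the best possible dependence on $\alpha$ and $\eps$. We also leave open the best approximation ratio on planar networks, and whether Theorem~\ref{thm:exact} has an efficient version for arbitrary prices.

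\appendix
\section*{Appendix}

We give the remaining proofs, followed by the applications to railways and spanners.

\section{Reduction to Sparse Instances}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $1/\eps$ is an integer of at least $10$, and we ignore agents of length zero. If $\beta=0$ or $E=\emptyset$, we return all links of price zero. Let $m=|V|$ and $\ell=|E|$, and let $S$ be an optimal feasible solution. Constants may depend on $\alpha$, $\lambda$, and $\eps$.

\emph{Prices.} Delete all links of price greater than $\beta$, and put $p'(e)=\lfloor p(e)\ell/(\eps\beta)\rfloor+1$. Then $p'(S)\le\beta':=\ell/\eps+\ell$. Conversely, $p'(F)\le\gamma\beta'$ implies $p(F)\le\gamma(1+\eps)\beta$.

\emph{Links.} Let $\kappa=\lceil\log(32/(\eps\alpha))\rceil$, so that $\pi_{s-\kappa}$ moves each point by at most $\eps\alpha2^{s-4}$. The \emph{type} of a link $e$ of scale $s$ consists of $s$, the images of its endpoints under $\pi_{s-\kappa}$, and the integer $\lceil\tau(e)/(\eps\alpha2^{s-2})\rceil$. Keep only one link of each type, with least $p'$. Using this representative and two walks in place of $e$ takes extra time at most
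\[
\eps\alpha2^{s-2}+2\cdot\eps\alpha2^{s-3}=\eps\alpha2^{s-1}\le\eps\tau(e).
\]
So the set $S'$ of representatives of $S$ has $p'(S')\le\beta'$ and $\delta_{S'}\le(1+\eps)\delta_S$.

\emph{Agents.} Replace each agent $a$ of scale $s$ by $a'=(\pi_{s-\kappa}(s_a),\pi_{s-\kappa}(t_a))$, with loss function $x\mapsto f_a(x/(1+\eps)^3)$. For every solution $F$,
\[
|\delta_F(a')-\delta_F(a)|\le\eps\alpha2^{s-3}\le\tfrac\eps4\,\delta_F(a).
\]
Merge agents with the same terminals by adding their losses. The scale of $a'$ differs from $s$ by at most one. By the packing bound, (S2) now holds with $K=O(1)$.

\emph{Scales.} Let $W=\lceil\log(m/(\eps\alpha))\rceil+1$. Take a fastest route of $a'$ under $S'$ with fewer than $m$ hops. Each hop has length at most $d(a')/\alpha$. Replacing its links of length less than $\eps\alpha d(a')/m$ by walks increases its time by a factor of at most $1+\eps$. The resulting route has time at most $(1+\eps)^3\delta_S(a)$, and the scales of its links are within $W$ of $\scl(a')$.

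Partition $\mathbb Z$ into consecutive windows of $2W/\eps$ scales. We try all $2W/\eps$ offsets. For each window $[s_1,s_2]$ that contains the scale of an agent, take the agents with scale in the window and the links with scale in $[s_1-W,s_2+W]$. Split them further according to the components of the graph that joins points of $V$ at distance at most $2^{s_2+W}$. This gives polynomially many subinstances. Each agent belongs to exactly one, and her modified route is available in it.

Averaged over the offsets, each link belongs to at most $1+\eps$ subinstances. So for some offset, the restrictions of $S'$ to the subinstances have total rounded price at most $(1+\eps)\beta'$. Their total loss, under the new loss functions, is at most $\Phi_1(S)$.

In each subinstance, divide lengths and times by $2^{s_1-W-1}$ and adjust the arguments of the losses accordingly. Links and agents now have length greater than $1$, and the diameter is at most $m2^{s_2-s_1+2W+1}$. A subset of a $\lambda$-doubling metric is $\lambda^2$-doubling. Each subinstance is therefore $(K,L)$-sparse for some $L=O(\log N)$, which we may take to be at least $L_0$.

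\emph{Combination.} Apply Proposition~\ref{prop:core} to every subinstance. Choose one solution from each list so that the total rounded price is at most $(1+\eps)^2\beta'$ and the sum of the values $\Phi_{1+\eps}$ in the subinstances is least. Prices are integers and $\beta'=O(\ell)$, so the standard knapsack dynamic program finds this choice. Let $F$ be the union of the chosen solutions for the best offset.

Then $p(F)\le(1+\eps)^3\beta$. Travel times under $F$ are no larger than in the subinstances, so
\[
\sum_af_a\bigl(\delta_F(a')/(1+\eps)^4\bigr)\le\Phi_1(S).
\]
As $\delta_F(a)\le(1+\eps)\delta_F(a')$, we get $\Phi_{(1+\eps)^5}(F)\le\Phi_1(S)$. Rescaling $\eps$ gives the guarantee. Finally, $L=O(\log N)$ implies $2^{(\log L)^C}=O(N)$, so the running time is efficient.
\end{proof}

\section{Exact Budgets}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose an integer $t$ with $(1+1/t)^q(1+\alpha^{-q}/t)\le1+\eps$. For (b), we take $q=1$.

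Let $D_1,\dots,D_t$ be disjoint subsets of a solution $F$. Consider an agent of positive length, and let $x_j$ be the fraction of her time on a fastest route under $F$ that is spent on links of $D_j$. Then $\sum_jx_j\le1$. Walking instead of using $D_j$ multiplies her time by at most $1+(\alpha^{-1}-1)x_j$. By convexity, the $q$-th power of this factor is at most $1+\alpha^{-q}x_j$. Hence, for every agent,
\begin{equation}\label{eq:delete}
\frac1t\sum_{j=1}^t\delta_{F\setminus D_j}(a)^q\le\Bigl(1+\frac{\alpha^{-q}}t\Bigr)\delta_F(a)^q.
\end{equation}

We compute $F$ by Theorem~\ref{thm:main} with accuracy $1/(2t)$. For (a), we use the losses $\omega_ax^q$. For (b), we use loss $0$ up to the deadline and $\infty$ beyond it. Let $\Delta=p(F)-\beta$. If $\Delta\le0$, we are done. Otherwise, it suffices to find disjoint sets $D_1,\dots,D_t\subseteq F$ of price at least $\Delta$ each. All sets $F\setminus D_j$ are then feasible. By \eqref{eq:delete}, the best of them proves (a), and the uniform lottery over them proves (b).

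With unit prices, we may assume that $\beta$ is an integer. Then $\Delta$ is an integer with $t\Delta\le\beta\le|F|$, so such sets exist.

With arbitrary prices, let $S$ be an optimal solution for (a), or a feasible solution meeting the deadlines for (b). If $|S|\le t$, we find it by enumeration. Otherwise, guess the set $D$ of its $t$ most expensive links, and delete every other link that is more expensive than the cheapest link of $D$. Apply Theorem~\ref{thm:main} with the links of $D$ free and with budget $\beta_0=\beta-p(D)$. Add $D$ to the output $F$. Then $\Delta\le\beta_0/(2t)$.

Suppose that $\Delta>0$. If each link of $D$ has price at least $\Delta$, take these $t$ links as singletons. Otherwise, each link of $F\setminus D$ has price less than $\Delta$, while $p(F\setminus D)>\beta_0\ge2t\Delta$. We can then greedily form $t$ disjoint sets with prices in $[\Delta,2\Delta)$. There are $N^{O(t)}$ guesses. We return the best outcome for (a), and an outcome that meets the required bounds for (b).
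\end{proof}

\section{Limits of Approximation}

We use the following known results. Dominating Set is NP-complete on induced subgraphs of a square grid \citep{CCJ90}. Minimum Vertex Cover and Maximum Cut are NP-hard to approximate within some constant factor greater than $1$ on graphs of maximum degree three \citep{AK00}. The same holds for Steiner Tree with edge costs $1$ and $2$ \citep{BP89,ALMSS98}, and hence, by subdivision, with unit costs.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For a small $\xi>0$, a \emph{rigid edge} of weight at most $1$ is a path of $\lceil\beta/\xi\rceil$ equal edges with that total weight. Upgrades inside rigid edges save each agent at most $\xi$. In (a) and (b), we compute costs as if rigid edges could not be upgraded, and then account for this error.

(a) Let $U\subseteq[k]^2$ induce a grid graph, and ask for a dominating set of size $\beta\le|U|$. Take two copies of the full $k\times k$ grid, made of rigid edges of weight $1$. For each $u\in U$, join its two copies by an ordinary edge of weight $W=4/(1-\alpha)$, and add an agent traveling between these copies.

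Collapsing the two layers does not lengthen any path. So distances within a layer are those of the subdivided grid, and they are within a factor $2$ of $\ell_1$-distances in the plane. The metric is a union of two such sets, and is therefore $\lambda_0$-doubling for an absolute constant $\lambda_0$.

If the edges at $S\subseteq U$ are upgraded, the agent at $u$ has travel time
\[
\min\{W,\ \alpha W+2\operatorname{dist}_1(u,S)\}=\alpha W+2\min\{2,\operatorname{dist}_1(u,S)\},
\]
where $\operatorname{dist}_1$ is the $\ell_1$-distance. A dominating set of size $\beta$ gives $\ceg\le\alpha W+2$ and $\cut=\alpha W|U|+2(|U|-\beta)$. If there is none, every feasible solution exceeds both bounds by at least $2$. Finally, $(\alpha W+4)/(\alpha W+2)=2/(1+\alpha)$. Both claims follow by taking $\xi\le1/|U|$ small enough in terms of $\gamma$.

(b) Let $\Gamma$ be a graph with $k$ vertices, maximum degree three, and no isolated vertices. Its maximum cut has size $\mu\ge k/4$. Create two vertices $A$ and $B$, and three vertices $v^0,v^1,z_v$ for each vertex $v$ of $\Gamma$. Join each of $v^0$ and $v^1$ to $A$ by an ordinary edge of weight $1$, to $B$ by a rigid edge of weight $(1+\alpha)/2$, and to $z_v$ by a rigid edge of weight $1$. Drawing these gadgets side by side between $A$ and $B$ shows that the network is planar. Add three agents $(z_v,A)$ for each $v$, and the agents $(u^0,v^1)$ and $(u^1,v^0)$ for each edge $uv$ of $\Gamma$. Let $\beta=k$.

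Call $v^b$ \emph{open} if its edge to $A$ is upgraded. An agent $(z_v,A)$ has time $1+\alpha$ if $v^0$ or $v^1$ is open, and time $2$ otherwise. An edge agent has time $2\alpha$ if both her terminals are open, and time $1+\alpha$ otherwise. Let $X$ count the edge agents with two open terminals, and let $Y$ count the vertices of $\Gamma$ with no open copy. The utilitarian cost is
\[
C-(1-\alpha)(X-3Y),\qquad\text{where }C=(1+\alpha)(3k+2|E(\Gamma)|)\le12k.
\]
At most $Y$ vertices have two open copies. Closing one copy at each of them decreases $X$ by at most $3Y$. The remaining open copies then define a cut of size at least $X-3Y$. Conversely, a cut of size $\mu$ gives $X=\mu$ and $Y=0$. So the optimum is $C-(1-\alpha)\mu$.

There are at most $6k$ agents. A $(1+\eps)$-approximation therefore yields a cut of size at least $\mu-(12\eps+6\xi)k/(1-\alpha)$. Finding such a cut is NP-hard for sufficiently small constants $\eps$ and $\xi$.

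(c) We first note that any connected graph becomes $2$-doubling if its edges $e_1,e_2,\dots$ receive the weights $4,4^2,\dots$. Indeed, a ball of radius $r<4$ is a single point. For $r\ge4$, let $e_j$ be the heaviest edge of weight at most $r$. A ball of radius $r$ lies in one component of $\{e_1,\dots,e_j\}$. This is the union of at most two components of $\{e_1,\dots,e_{j-1}\}$, each of diameter less than $4^j/3\le r/2$.

For (i) and (ii), take a star with one leaf for each vertex of a Vertex Cover instance, and one agent for each of its edges. With unit weights, $\ceg(S)\le1+\alpha$ if $S$ corresponds to a vertex cover, and $\ceg(S)=2$ otherwise. With the weights $w_j=4^j$, give the agent between leaves $i$ and $j$ the deadline $w_i+w_j-(1-\alpha)\min\{w_i,w_j\}$. Then $S$ meets all deadlines exactly if it corresponds to a vertex cover.

For (iii), give the edges of a unit-cost Steiner Tree instance the weights $4^j$, and add an agent from one terminal to each other terminal. With discount factor $0$, a solution has cost zero exactly if it connects the terminals.

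In each case, trying all values of $\beta$ turns an algorithm for the task into a $(1+\eps_0)$-approximation for the source problem.
\end{proof}

\section{Railway Network Design and Spanners}

In the model of \citet{He24}, building a railway on an edge of length $w(e)$ costs $w(e)$. The travel time on the edge is $w(e)$ if the railway is built, and $\zeta w(e)$ otherwise. Given demands $\omega_a$ between pairs of cities, the objective is $\bigl(\sum_a\omega_a\delta_S(a)^q\bigr)^{1/q}$, where larger values of $q$ place more weight on fairness. Use the base weights $\zeta w$, the discount factor $\alpha=1/\zeta$, and the prices $w$. Theorem~\ref{thm:exact} then gives the following.

\begin{corollary}
For fixed finite $\zeta>1$, fixed integer $q\ge1$, and fixed $\lambda$, railway network design on $\lambda$-doubling networks has a polynomial-time approximation scheme that respects the budget.
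\end{corollary}

A \emph{$t$-spanner} of a metric $(V,d_0)$ is a set of pairs, weighted by $d_0$, that joins every $x,y\in V$ by a path of length at most $t\,d_0(x,y)$. Here no walking is allowed, but the spanner itself can replace the walks.

\begin{corollary}\label{cor:spanner}
Fix $t\ge1$, $\lambda$, and $\eps>0$. Let $E$ be a $t$-spanner of a $\lambda$-doubling metric, such as the set of all pairs, with arbitrary nonnegative prices. In efficient time, we can compute a $(1+\eps)t$-spanner $F\subseteq E$ whose price is at most $1+\eps$ times that of a cheapest $t$-spanner contained in $E$.
\end{corollary}

\begin{proof}
Assume that $\eps<1$. Let $d=2t\,d_0$ and $\alpha=1/(2t)$, and make each $e\in E$ a link of time $d_0(e)$. For each pair $x,y$, create an agent with deadline $t\,d_0(x,y)$. Every $t$-spanner meets these deadlines. Apply Corollary~\ref{cor:fair}(a) with budget $0$, and with budgets covering the range from the least positive price to $p(E)$ in steps of a factor $1+\eps$. Let $F$ be the cheapest output that meets all deadlines up to a factor $1+\eps$. Its price is at most $(1+\eps)^2$ times the optimum.

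We show by induction on $d_0(x,y)$ that $F$ contains an $x$-$y$ path of length at most $(1+\eps)t\,d_0(x,y)$. Take a route of at most this time. A walk from $x'$ to $y'$ on it takes time $2t\,d_0(x',y')$, so $d_0(x',y')<d_0(x,y)$. By induction, the walk can be replaced by a path in $F$ of length at most $(1+\eps)t\,d_0(x',y')$, which is no slower. Replacing all walks completes the induction, and rescaling $\eps$ proves the corollary.
\end{proof}

\end{document}
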